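# Optimal Order of the Entanglement Gain over Quantum Channels with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant, the largest factor by which entanglement assistance can multiply the classical capacity of a finite-dimensional random-parameter quantum channel with channel side information (CSI) at the encoder. For input dimension $d$, this factor is at most $\pi d(d+1)$ with either causal or non-causal CSI, regardless of the output dimension and the number of parameter values. We construct channels on which it is at least $(d-1/d)^2/8$ in both settings. Hence, the known $O(d^2/\log d)$ bound for channels without side information does not extend to channels with CSI.

The upper bound requires a classical parameter, such as the outcome of measuring the input environment. If an environment of dimension $d_S$ is left unmeasured and the encoder holds its purification, then a one-bit input already allows a gain arbitrarily close to $d_S-1$. With causal CSI and fixed $d$, this linear growth is optimal.

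**Index Terms.** Quantum information, channel capacity, entanglement assistance, state information, dirty paper coding.

## I. Introduction

Shared entanglement does not change the capacity of a classical memoryless channel. The situation is different when the channel depends on a random parameter $S$ that is known to the transmitter. Without assistance, the capacity with non-causal channel side information (CSI) is
$$\max_{p_{U,X|S}}\,[I(U;Y)-I(U;S)],$$
and the capacity with causal CSI is obtained by requiring $U$ to be independent of $S$ [1], [2]. Yao and Jafar [8] recently found binary-input classical channels with causal CSI on which entanglement multiplies the capacity by a factor approaching at least $12/\pi^2$. For multiple access channels with entangled transmitters, they obtained gains that are unbounded as the parameter alphabet grows, while the inputs remain binary [9].

For quantum channels without a parameter, Bennett *et al.* [3] determined the entanglement-assisted capacity and asked whether its ratio to the unassisted capacity is bounded in fixed dimension. We call this ratio the *entanglement gain*. Wolff *et al.* [4] answered the question by proving that the gain is at most $(8+o(1))d^2/\ln d$, where $d$ is the input dimension. The examples that they record have gain $(2+o(1))d$.

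The entanglement-assisted capacity of a quantum channel with non-causal CSI is due to Dupuis [5]. Pereg [6] considered an encoder that measures the input environment, so that the parameter is classical, and characterized the capacity with causal CSI. Unassisted coding theorems were given by Boche, Cai, and Nötzel [7].

To our knowledge, no bound on the gain in terms of $d$ was known in this model, and there are two obstacles to deducing one from [4]. First, the causal formula of [6] involves a virtual channel whose input dimension is unbounded. Second, the non-causal formula is a difference of two mutual informations, so constant-factor estimates of the two terms say nothing about the rate.

In this paper, we show how far the capacities in [6] can exceed their unassisted counterparts, and how much can be lost by measuring the environment.

1. With a classical parameter, the gain is at most $\pi d(d+1)$, for causal and for non-causal CSI. If the input is also classical, the gain is at most $2\pi d$. This covers the classical Gel'fand–Pinsker channel.
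2. The order $d^2$ is attained, even when the assisted encoder is causal and the unassisted encoder is not. On the same channels, isometric Shannon strategies achieve only a fraction $O(1/d)$ of the assisted causal capacity.
3. With an unmeasured environment of dimension $d_S$, causal CSI, and fixed $d\ge2$, the largest gain is of order $d_S$. Measuring the environment can reduce the assisted capacity by a factor $\Omega(d_S)$, even for a one-bit input.

The main technical step is an entropy inequality that bounds the whole difference in Dupuis' formula by one quadratic form. We then convert this quadratic form into an unassisted rate. The conversion combines a Gaussian auxiliary variable, as in Costa's dirty paper coding [10], with the Gaussian rounding used for the little Grothendieck inequality [11], [12].

## II. Definitions and Related Work

### A. Notation, States, and Information Measures

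All quantum systems are finite-dimensional, and logarithms are natural. We write $H$, $I$, and $D$ for entropy, mutual information, and relative entropy, and $h$ for differential entropy. Schatten norms are denoted by $\|\cdot\|_p$, and the adjoint of a map $\mathcal N$ by $\mathcal N^\dagger$. Identity factors are usually omitted, so an operator $\sigma$ on $B$ also stands for $\mathbb 1_R\otimes\sigma$.

### B. Quantum Channel

A *random-parameter channel* $\mathcal N$ consists of a distribution $q$ on a finite set $\mathcal S$ and channels $\mathcal N^{(s)}_{A\to B}$, $s\in\mathcal S$. The parameter is drawn independently at each use. Throughout, $d=\dim A\ge2$. We say that the input is *classical* if the channel begins by measuring $A$ in a fixed basis.

A *channel with an unmeasured environment* [5] is a pair $(\mathcal N_{SA\to B},\phi_{SS'})$, where $\phi$ is pure. Each use consumes a fresh copy of $\phi$. The system $S$ enters the channel, and Alice receives $S'$. We write $d_S=\dim S$.

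If Alice applies a fixed finite-outcome measurement to each copy of $S'$ and keeps only the outcome, she obtains a random-parameter channel, which we call a *measured version* of $(\mathcal N,\phi)$. When $\phi$ is maximally entangled, a projective measurement of $S$, as in [6], is reproduced by the transposed measurement of $S'$.

### C. Coding

Alice sends a uniform message $M$ over $n$ channel uses. With non-causal CSI, she receives all of the side information before preparing $A^n$. With causal CSI, she must release $A_i$ after receiving the side information of time $i$ and before receiving that of time $i+1$. She may keep a quantum memory, and her inputs may be entangled across uses.

In the assisted setting, Alice and Bob also share an arbitrary state on $T_AT_B$, independent of the message and of the environment. Bob measures all of his systems to estimate $M$. A rate is achievable if the error probability can be made to vanish as $n\to\infty$. The unassisted capacities are denoted by $\mathbb C_{\rm caus}$ and $\mathbb C_{\rm nc}$, and the assisted capacities by $\mathbb C^{\rm ea}_{\rm caus}$ and $\mathbb C^{\rm ea}_{\rm nc}$.

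### D. Related Work

Given a reference system $R$ and states $\rho^s_{RA}$, let
$$\omega_{SRB}=\sum_s q(s)\,|s\rangle\langle s|\otimes\mathcal N^{(s)}(\rho^s_{RA}).\tag{1}$$

**Theorem 1** (see [5], [6]). For a random-parameter channel,
$$\mathbb C^{\rm ea}_{\rm nc}(\mathcal N)=\sup_{R,\ \{\rho^s_{RA}\}}\,[I(R;B)_\omega-I(R;S)_\omega].$$
The capacity $\mathbb C^{\rm ea}_{\rm caus}(\mathcal N)$ is the same supremum, restricted to families for which $\rho_R^s$ does not depend on $s$.

By Uhlmann's theorem, the families in the causal formula are those of the form $\rho^s_{RA}=\mathcal F^{(s)}_{K\to A}(\psi_{RK})$, with $\psi$ pure and $\mathcal F^{(s)}$ channels. We call $(\psi,\{\mathcal F^{(s)}\})$ a *Shannon strategy*. Its rate $I(R;B)$ is achieved by applying the coding theorem of [3] to the virtual channel $\sum_sq(s)\mathcal N^{(s)}\circ\mathcal F^{(s)}$.

*Remark 1.* The causal converse holds for encoders with memory, and also for an unmeasured environment. Indeed, with $R_i=(M,T_B,B^{i-1})$,
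$$I(M;T_BB^n)\le I(MT_B;B^n)\le\sum_iI(R_i;B_i),$$
and causality implies that $R_i$ and $S_i$ are in a product state.

Next, define
$$\mathsf R_{\rm nc}(\mathcal N)=\sup\,[I(U;B)-I(U;S)].$$
The supremum is over finite classical variables $U\sim p(u|s)$ and input states $\alpha^{s,u}_A$. Define $\mathsf R_{\rm caus}(\mathcal N)$ in the same way, with $U$ independent of $S$.

**Theorem 2** (see [7, Theorems 1 and 2]). For a random-parameter channel, $\mathbb C_{\rm caus}\ge\mathsf R_{\rm caus}$ and $\mathbb C_{\rm nc}\ge\mathsf R_{\rm nc}$.

## III. Information Theoretic Tools

### A. Kubo–Mori Forms

Let $\ell(x,y)=(x-y)/(\ln x-\ln y)$ be the logarithmic mean, with $\ell(x,x)=x$. It satisfies $\ell(x,y)\ge\sqrt{xy}$. For $\sigma\succ0$, an operator $X$, and a Hermitian operator $V$, define
$$Q_\sigma(X)=\int_0^\infty\mathrm{Tr}\big[X^\dagger(\sigma+x)^{-1}X(\sigma+x)^{-1}\big]dx=\sum_{a,b}\frac{|X_{ab}|^2}{\ell(\sigma_a,\sigma_b)},$$
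$$L_\sigma(V)=\int_0^1\mathrm{Tr}\big[V\sigma^tV\sigma^{1-t}\big]dt=\sum_{a,b}\ell(\sigma_a,\sigma_b)|V_{ab}|^2 .$$
Matrix entries are taken in an eigenbasis of $\sigma$. For Hermitian $X$ and real $c$, these expressions give
$$Q_\sigma(X)=\max_V\,[2\,\mathrm{Tr}(VX)-L_\sigma(V)],\qquad (\mathrm{Tr}\,VX)^2\le L_\sigma(V)\,Q_\sigma(X),\tag{2}$$
$$L_\sigma(V-c)=L_\sigma(V)-2c\,\mathrm{Tr}(\sigma V)+c^2\,\mathrm{Tr}\,\sigma.\tag{3}$$

The function $\sigma\mapsto L_\sigma(V)$ is homogeneous of degree one, and it is concave by Lieb's theorem [13]. The form $Q_\sigma$ is the Hessian of the negative entropy. Hence, for a fixed state $\sigma\succ0$, uniformly over bounded traceless Hermitian $X$,
$$D(\sigma+\varepsilon X\|\sigma)=\tfrac12\varepsilon^2Q_\sigma(X)+O(\varepsilon^3).\tag{4}$$
We also use the following bound for states $\rho$ and $\sigma\succ0$ (see [4], [14]):
$$D(\rho\|\sigma)\le Q_\sigma(\rho-\sigma).\tag{5}$$

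### B. A Quadratic Upper Bound

**Lemma 3.** Let $\omega_{SRB}=\sum_sq(s)|s\rangle\langle s|\otimes\omega_s$, where the $\omega_s$ are positive definite states on $RB$. Put
$$\rho_s=\mathrm{Tr}_B\,\omega_s,\qquad \Xi(t)=\sum_sq(s)(\rho_s+t)^{-1}\omega_s .$$
Then, for every state $\sigma\succ0$ on $B$,
$$I(R;B)_\omega-I(R;S)_\omega\le\int_0^\infty Q_{\mathbb 1\otimes\sigma}(\Xi(t))\,dt-1 .$$

The proof is given in Appendix A. When $R$ is trivial, the argument reduces to a proof of (5). The useful feature of the lemma is that the metric on the right depends on Bob's output alone. The system $R$ only indexes the terms of a sum of squares.

### C. Gaussian Coding

Let $G$ be a standard Gaussian vector in $\mathbb R^m$, independent of $S$. Consider a function $f:\mathcal S\to\mathbb R^m$, Hermitian operators $V_1,\dots,V_m$ on $B$, and input states $\alpha_s(g)$ that depend measurably on $g\in\mathbb R^m$. Put $a_s=\mathbb E\,\alpha_s(G)$ and $\sigma=\sum_sq(s)\mathcal N^{(s)}(a_s)$, and define
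$$\mathsf G=\sum_{s,k}q(s)\,\mathbb E\big[G_k\,\mathrm{Tr}\,V_k\mathcal N^{(s)}(\alpha_s(G))\big],\tag{6}$$
$$\mathsf E=\sum_kL_\sigma(V_k)-2\sum_{s,k}q(s)f_k(s)\,\mathrm{Tr}\,V_k\mathcal N^{(s)}(a_s)+\sum_{s,k}q(s)f_k(s)^2.\tag{7}$$

**Lemma 4.** Suppose that, for some $c>0$, every output state of every $\mathcal N^{(s)}$ is at least $c\mathbb 1$. Then
$$\mathsf R_{\rm nc}(\mathcal N)\ge\mathsf G-\tfrac12\mathsf E .$$
If $f$ is constant, the same bound holds for $\mathsf R_{\rm caus}(\mathcal N)$.

The operators $V_k$ need not commute. The proof, given in Appendix B, combines a de Bruijn identity with quantum conditioning (cf. [15]) and a Kubo–Mori version of the Cramér–Rao argument (cf. [16]).

## IV. Main Results

### A. Classical Side Information: Upper Bound

**Theorem 5.** Every random-parameter channel with input dimension $d$ satisfies
$$\mathbb C^{\rm ea}_{\rm caus}(\mathcal N)\le\pi d(d+1)\,\mathbb C_{\rm caus}(\mathcal N),\qquad \mathbb C^{\rm ea}_{\rm nc}(\mathcal N)\le\pi d(d+1)\,\mathbb C_{\rm nc}(\mathcal N).$$
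The unassisted capacities can be replaced by the single-letter rates $\mathsf R_{\rm caus}$ and $\mathsf R_{\rm nc}$. If the input is classical, the factor can be replaced by $2\pi d$.

The proof is given in Appendix C. In particular, the unbounded binary-input gains of [9] cannot occur on a point-to-point channel with a classical parameter.

### B. Classical Side Information: Lower Bound

In our example, the parameter selects a $d$-dimensional subsystem of a larger system. Let $K=A\otimes E$, with $\dim E=w$ and $\dim K=N=dw$. Given a distribution $q$ and unitaries $W_s$ on $K$, define
$$\mathcal F^{(s)}(X)=\mathrm{Tr}_E(W_sXW_s^\dagger),\qquad\mu=\max_X\sum_sq(s)\,\lambda_{\max}\big(\mathcal F^{(s)}(X)\big).\tag{8}$$
The maximum is over traceless Hermitian $X$ with $\|X\|_2=1$.

**Lemma 6.** For every $d\ge2$, there exist $w$, a finite distribution $q$, and unitaries $W_s$ such that $\mu^2<8/N$.

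The proof is given in Appendix D. Fix such a choice. Let $\Gamma_1,\dots,\Gamma_J$, with $J=N^2-1$, be an orthonormal basis of the traceless Hermitian operators on $K$. The channel measures its input $\alpha$ and produces a classical output $Y=(j,b)\in[1:J]\times\{\pm1\}$ with probability
$$p(j,b\,|\,\alpha,s)=\frac{1+b\,\varepsilon\,\mathrm{Tr}[\alpha\,\mathcal F^{(s)}(\Gamma_j)]}{2J}.\tag{9}$$
Since $\|\mathcal F^{(s)}(X)\|_2\le\sqrt w\,\|X\|_2$, this is a valid channel for $0<\varepsilon<w^{-1/2}$.

**Theorem 7.** For every $d\ge2$ and all sufficiently small $\varepsilon>0$, the channel (9) has the following properties.

1. Its capacities are positive, and
$$\mathbb C^{\rm ea}_{\rm caus}\ge\tfrac18(d-1/d)^2\,\mathbb C_{\rm nc}.$$
2. Every Shannon strategy whose auxiliary input system has dimension $k$ has rate at most
$$\frac{32k}{(d-1/d)^2}\,\mathbb C^{\rm ea}_{\rm caus}.$$

The proof is given in Appendix E. A causal code is also a non-causal code, so part 1 bounds the gain from below in both settings. Together with Theorem 5, it shows that **the largest gain is $\Theta(d^2)$, with either causal or non-causal CSI**.

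### C. Unmeasured Environment

**Theorem 8.**

1. Every channel with an unmeasured environment satisfies
$$\mathbb C^{\rm ea}_{\rm caus}\le2\pi d^2d_S\,\mathbb C_{\rm caus}.$$
2. For every $d_S\ge2$ and $0<\kappa<d_S-1$, there is such a channel, with a one-bit classical input and maximally entangled $\phi$, for which
$$\mathbb C^{\rm ea}_{\rm caus}\ge\kappa\,\mathbb C_{\rm nc}>0.$$

The proof is given in Appendix F.

**Corollary 9.** Every measured version $\mathcal N'$ of the channel in Theorem 8, part 2, satisfies
$$\mathbb C^{\rm ea}_{\rm nc}(\mathcal N')\le\frac{4\pi}{\kappa}\,\mathbb C^{\rm ea}_{\rm caus}(\mathcal N,\phi).$$

*Proof.* By Theorem 5 for a classical bit, $\mathbb C^{\rm ea}_{\rm nc}(\mathcal N')\le4\pi\,\mathbb C_{\rm nc}(\mathcal N')$. Alice can perform the measurement as part of her encoding, so $\mathbb C_{\rm nc}(\mathcal N')\le\mathbb C_{\rm nc}(\mathcal N,\phi)$. Now apply Theorem 8. ∎

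### D. Discussion

The gain without side information is $o(d^2)$ by [4]. Thus, side information changes the order of the largest gain.

Theorem 7 also limits how far the causal formula of [6] can be simplified. An isometry from $K$ to $A$ requires $\dim K\le d$, so isometric Shannon strategies achieve only a fraction $O(1/d)$ of the assisted causal capacity of (9). Achieving a constant fraction requires $\dim K=\Omega(d^2)$. A reduction to isometries is stated for the non-causal formula in [6, Lemma 8]. We do not use it.

Both examples are very noisy channels, as are the examples with gain $12/\pi^2$ in [8], and our results concern ratios of capacities. We have not determined the leading constant of the $\Theta(d^2)$ law, for which our bounds are $1/8$ and $\pi$. For an unmeasured environment, our upper bound covers only causal CSI.

## Appendix A. Proof of Lemma 3

Write $\omega=\sum_sq(s)\omega_s$. Since $I(R;B)-I(R;S)=H(R|S)-H(R|B)$ and $D(\omega_B\|\sigma)\ge0$,
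$$I(R;B)-I(R;S)\le\mathrm{Tr}\,\omega(\ln\omega-\ln\sigma)+\sum_sq(s)H(\rho_s).\tag{10}$$
Let $\sigma=\sum_b\sigma_b|b\rangle\langle b|$, and define
$$\Pi_b=\mathbb 1_R\otimes|b\rangle\langle b|,\qquad\Lambda_b=\int_0^\infty(\sigma_b+x)^{-1}(\sigma+x)^{-1}dx .$$
Then, for every operator $X$ on $RB$,
$$Q_{\mathbb 1\otimes\sigma}(X)=\sum_b\mathrm{Tr}[\Pi_bX\Lambda_bX^\dagger].\tag{11}$$

*1) A trace inequality.* We claim that
$$\mathrm{Tr}\,\omega(\ln\omega-\ln\sigma)\le\sum_b\mathrm{Tr}\big[\sqrt\omega\,\Pi_b\sqrt\omega\;\ln(\sqrt\omega\,\Lambda_b\sqrt\omega)\big].\tag{12}$$
Define
$$Y(x)=\sqrt\omega\;x(\sigma+x)^{-1}\sqrt\omega,\qquad \nu_b(dx)=\frac{\sigma_b\,dx}{(\sigma_b+x)^{2}} .$$
Here, $\nu_b$ is a probability measure on $(0,\infty)$ under which $x/(\sigma_b+x)$ is uniform on $(0,1)$. We have
$$\sqrt\omega\,\Lambda_b\sqrt\omega=\int\frac{\sigma_b+x}{\sigma_b\,x}\,Y(x)\,\nu_b(dx).$$
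By operator concavity of the logarithm,
$$\ln(\sqrt\omega\,\Lambda_b\sqrt\omega)\succeq(1-\ln\sigma_b)\mathbb 1+\int\ln Y(x)\,\nu_b(dx).$$
Take the trace against $\sqrt\omega\,\Pi_b\sqrt\omega\succeq0$ and sum over $b$. Observe that
$$\sum_b\sqrt\omega\,\Pi_b\sqrt\omega\;\nu_b(dx)=\sqrt\omega\,\sigma(\sigma+x)^{-2}\sqrt\omega\,dx=Y'(x)\,dx .$$
Thus, the right side of (12) is at least
$$1-\mathrm{Tr}\,\omega\ln\sigma+\int_0^\infty\mathrm{Tr}[Y'(x)\ln Y(x)]\,dx .$$
The integrand is the derivative of $\mathrm{Tr}(Y\ln Y-Y)$, while $Y(0)=0$ and $Y(\infty)=\omega$. The integral therefore equals $\mathrm{Tr}\,\omega\ln\omega-1$, which proves (12).

*2) Subtracting the two entropies.* Let $\mathcal H$ be the space of operators on $RB$, with the Hilbert–Schmidt inner product. Define $\mathcal W:\mathcal H\to\mathcal H^{\mathcal S}$, an operator $\mathcal T$ on $\mathcal H$, and an operator $\mathcal R$ on $\mathcal H^{\mathcal S}$ by
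$$\mathcal WZ=\big(\sqrt{q(s)}\sqrt{\omega_s}\,\omega^{-1/2}Z\big)_s,\qquad\mathcal TZ=\sum_b\sqrt\omega\,\Lambda_b\sqrt\omega\,Z\,\Pi_b,\qquad\mathcal R(Z_s)_s=(Z_s\rho_s)_s .$$
The map $\mathcal W$ is an isometry, and $\mathcal T$ and $\mathcal R$ are positive definite. For $\eta>0$, put
$$\xi=\mathcal W\sqrt\omega=\big(\sqrt{q(s)}\sqrt{\omega_s}\big)_s,\qquad\mathcal K=\mathcal W\mathcal T\mathcal W^\dagger+\eta(\mathbb 1-\mathcal W\mathcal W^\dagger).$$
Then $\langle\xi,(\ln\mathcal K)\xi\rangle=\langle\sqrt\omega,(\ln\mathcal T)\sqrt\omega\rangle$, which is the right side of (12). Also,
$$\langle\xi,(\ln\mathcal R)\xi\rangle=-\sum_sq(s)H(\rho_s).$$
Hence, the right side of (10) is at most $\langle\xi,(\ln\mathcal K-\ln\mathcal R)\xi\rangle$.

The operator concave function $\ln$ lies below its tangent at $\mathcal R$, that is,
$$\ln\mathcal K-\ln\mathcal R\preceq\int_0^\infty(\mathcal R+t)^{-1}\mathcal K(\mathcal R+t)^{-1}dt-\mathbb 1 .$$
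Evaluating at the unit vector $\xi$ and letting $\eta\to0$ gives
$$I(R;B)-I(R;S)\le\int_0^\infty\langle Z(t),\mathcal TZ(t)\rangle\,dt-1,$$
where
$$Z(t)=\mathcal W^\dagger(\mathcal R+t)^{-1}\xi=\omega^{-1/2}\,\Xi(t)^\dagger .$$
Finally, $\langle Z(t),\mathcal TZ(t)\rangle=\sum_b\mathrm{Tr}[\Xi(t)\Lambda_b\Xi(t)^\dagger\Pi_b]$, and the lemma follows from (11). ∎

## Appendix B. Proof of Lemma 4

Let the channel input be $\alpha_S(G)$. For $\tau>0$, consider the auxiliary variable
$$U_\tau=f(S)+G+\sqrt\tau\,G',$$
where $G'$ is another independent standard Gaussian vector. Let $\omega_\tau(u)$ be the operator-valued density of the joint state of $U_\tau$ and $B$. Then $\int\omega_\tau(u)\,du=\sigma$, and $p_\tau=\mathrm{Tr}\,\omega_\tau$ is a finite mixture of Gaussian densities. Define
$$h(U_\tau|B)=h(U_\tau)-I(U_\tau;B)=-\int\mathrm{Tr}[\omega_\tau\ln\omega_\tau]\,du-H(\sigma).$$

*1) Entropy derivative.* By assumption, $c\,p_\tau\mathbb 1\preceq\omega_\tau\preceq p_\tau\mathbb 1$, so $\|\ln\omega_\tau(u)\|_\infty=O(1+|u|^2)$. Differentiating the Gaussian kernel shows that the first and second derivatives of $\omega_\tau$ in $u$ have norm $O((1+|u|^2)p_\tau(u))$. These bounds are locally uniform in $\tau>0$. They justify differentiation under the integral and the integrations by parts below.

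The heat equation $\partial_\tau\omega_\tau=\frac12\sum_k\partial_k^2\omega_\tau$ now gives
$$\frac{d}{d\tau}h(U_\tau|B)=\frac12F(\tau),\qquad F(\tau)=\sum_k\int Q_{\omega_\tau(u)}\big(\partial_k\omega_\tau(u)\big)\,du .\tag{13}$$

*2) Lower bound on $F$.* Integration by parts yields
$$\sum_k\int\mathrm{Tr}[(V_k-u_k)\,\partial_k\omega_\tau]\,du=m.$$
By (2) and the Cauchy–Schwarz inequality,
$$m^2\le F(\tau)\sum_k\int L_{\omega_\tau(u)}(V_k-u_k)\,du .$$
Concavity and homogeneity imply $\int L_{\omega_\tau(u)}(V_k)\,du\le L_\sigma(V_k)$. Hence, by (3), the last sum is at most
$$\sum_kL_\sigma(V_k)-2\sum_k\int u_k\,\mathrm{Tr}[V_k\omega_\tau(u)]\,du+\mathbb E|U_\tau|^2=m(1+\tau)+\zeta,$$
where $\zeta=\mathsf E-2\mathsf G$. In particular, $m(1+\tau)+\zeta>0$, and
$$F(\tau)\ge\frac{m^2}{m(1+\tau)+\zeta}.$$

*3) The rate.* Integrate (13) from $\tau$ to $T$, and use
$$h(U_T|B)\le h(U_T)\le\frac m2\ln\big(2\pi e\,\mathbb E|U_T|^2/m\big).$$
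Letting $T\to\infty$, we obtain
$$h(U_\tau|B)\le\frac m2\ln\big(2\pi e(1+\tau+\zeta/m)\big).$$
Since $h(U_\tau|S)=\frac m2\ln(2\pi e(1+\tau))$,
$$I(U_\tau;B)-I(U_\tau;S)\ge-\frac m2\ln\Big(1+\frac{\zeta}{m(1+\tau)}\Big)\ge\frac{\mathsf G-\mathsf E/2}{1+\tau}.$$

It remains to make the auxiliary variable finite. Quantize $U_\tau$ along a refining sequence of finite partitions that generates the Borel sets. For a quantized variable $U$, use the input states
$$\alpha^{s,u}=\mathbb E[\alpha_S(G)\,|\,S=s,U=u].$$
Then $I(U;S)\le I(U_\tau;S)$. Moreover, $I(U;B)\to I(U_\tau;B)$ by martingale convergence and continuity of the entropy on $B$. Taking $\tau\to0$ proves the bound on $\mathsf R_{\rm nc}$. If $f$ is constant, all of these auxiliary variables are independent of $S$, so the bound holds for $\mathsf R_{\rm caus}$. ∎

## Appendix C. Proof of Theorem 5

Fix states $\rho^s_{RA}$, and write $\rho_s=\rho^s_R$. Let $\mathsf I=I(R;B)-I(R;S)$, evaluated on (1). By Theorems 1 and 2, it suffices to prove
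$$\mathsf I\le\pi d(d+1)\,\mathsf R_{\rm nc},$$
and the same inequality with $\mathsf R_{\rm caus}$ when $\rho_s$ does not depend on $s$.

We may mix each $\rho^s_{RA}$, and the channel output, with a small amount of the maximally mixed state. This changes $\mathsf I$ continuously and preserves the causal constraint. By data processing, it does not increase $\mathsf R_{\rm nc}$ or $\mathsf R_{\rm caus}$. We can therefore assume that $\rho^s_{RA}\succ0$ and that the positivity assumptions of Lemmas 3 and 4 hold.

### A. Removing the Reference System

Expand
$$\Theta_s(t)=(\rho_s+t)^{-1}\rho^s_{RA}=\sum_{i,j}|i\rangle\langle j|_R\otimes\big(\Theta_s^{ij0}(t)+\mathrm i\,\Theta_s^{ij1}(t)\big),$$
where the $\Theta^{ijc}_s(t)$ are Hermitian operators on $A$. The tuples $z^{ijc}(t)=(\Theta^{ijc}_s(t))_{s\in\mathcal S}$ lie in a finite-dimensional real vector space. Their second-moment tensor is finite and positive semidefinite, so it has a finite decomposition
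$$\sum_{i,j,c}\int_0^\infty z^{ijc}(t)\otimes z^{ijc}(t)\,dt=\sum_{k=1}^mz_k\otimes z_k,\qquad z_k=(\Theta_{s,k})_{s\in\mathcal S}.$$
Consequently, every real quadratic form has the same total on the two families. Put $f_k(s)=\mathrm{Tr}\,\Theta_{s,k}$. We apply this observation three times.

First, $\Xi(t)=\sum_sq(s)\mathcal N^{(s)}(\Theta_s(t))$. The form $Q_{\mathbb 1\otimes\sigma}$ is additive over the blocks $(i,j)$ and over Hermitian and anti-Hermitian parts. Thus, Lemma 3 gives, for every state $\sigma\succ0$,
$$\mathsf I\le\sum_kQ_\sigma\Big(\sum_sq(s)\mathcal N^{(s)}(\Theta_{s,k})\Big)-1.\tag{14}$$

Second, $\mathrm{Tr}_A\Theta_s(t)=\rho_s(\rho_s+t)^{-1}$, so
$$\sum_kf_k(s)^2=\int_0^\infty\mathrm{Tr}[\rho_s^2(\rho_s+t)^{-2}]\,dt=1.\tag{15}$$
The same computation shows that $\sum_k(f_k(s)-f_k(s'))^2=0$ when $\rho_s=\rho_{s'}$. Hence, $f$ is constant in the causal case.

Third, for every state $a$ on $A$,
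$$\begin{aligned}\sum_k\|\Theta_{s,k}-f_k(s)a\|_2^2&=\int_0^\infty\big\|(\rho_s+t)^{-1}(\rho^s_{RA}-\rho_s\otimes a)\big\|_2^2\,dt\\&=\mathrm{Tr}[\rho^s_{RA}\,\rho_s^{-1}\rho^s_{RA}]-2\,\mathrm{Tr}[\rho^s_Aa]+\mathrm{Tr}\,a^2\le d+1.\end{aligned}\tag{16}$$
For the last step, note that $\rho_s\otimes\mathbb 1/d$ is the average of the $d^2$ Heisenberg–Weyl conjugates of $\rho^s_{RA}$. Thus, $\rho^s_{RA}\preceq d\,\rho_s\otimes\mathbb 1$, and so $\rho_s^{-1}\otimes\mathbb 1\preceq d\,(\rho^s_{RA})^{-1}$. The first trace is therefore at most $d$.

### B. Choice of Observables

For a family $a=(a_s)$ of input states, let $\sigma(a)=\sum_sq(s)\mathcal N^{(s)}(a_s)$. For Hermitian $V=(V_1,\dots,V_m)$, define
$$\Psi(a,V)=2\sum_{s,k}q(s)\,\mathrm{Tr}\,V_k\mathcal N^{(s)}(\Theta_{s,k})-\sum_kL_{\sigma(a)}(V_k)-1 .$$
By (2) and (14), $\max_V\Psi(a,V)\ge\mathsf I$ for every $a$.

The function $\Psi$ is continuous, concave in $V$, and convex in $a$, and $a$ ranges over a compact convex set. By the minimax theorem [19], for every $\eta>0$ there is a single $V$ such that
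$$\Psi(a,V)\ge\mathsf I-\eta\quad\text{for all }a.\tag{17}$$
Fix this $V$. Since (17) holds for all $a$, we are free to choose the encoder as a function of $V$.

### C. Rounding

Let $\Omega_{s,k}$ be the traceless part of $\mathcal N^{(s)\dagger}(V_k)$, and put
$$\Omega_s(g)=\sum_kg_k\Omega_{s,k},\qquad\beta_s=\Big(\sum_k\|\Omega_{s,k}\|_2^2\Big)^{1/2},\qquad\beta=\sum_sq(s)\beta_s .$$
Let $\alpha_s(g)$ be the normalized projector onto the top eigenspace of $\Omega_s(g)$. Since $\mathbb E\,G_k=0$, the quantity (6) equals
$$\mathsf G=\sum_sq(s)\,\mathbb E\,\lambda_{\max}(\Omega_s(G)).$$

For a traceless Hermitian $\Omega$, the variance of the eigenvalues is $\|\Omega\|_2^2/d$, and this is at most $(\lambda_{\max}-\lambda_{\min})^2/4$. By the symmetry of $G$,
$$\mathbb E\,\lambda_{\max}(\Omega_s(G))\ge\frac{\mathbb E\|\Omega_s(G)\|_2}{\sqrt d}\ge\sqrt{\frac2{\pi d}}\;\beta_s.\tag{18}$$
For the second inequality, rotate $G$ so that $\|\Omega_s(G)\|_2^2=\beta_s^2\sum_kc_kG_k^2$ for a probability vector $(c_k)$. Then use $(\sum_kc_kG_k^2)^{1/2}\ge\sum_kc_k|G_k|$ and $\mathbb E|G_k|=\sqrt{2/\pi}$.

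Now apply (17) to $a_s=\mathbb E\,\alpha_s(G)$. Each operator $\Theta_{s,k}-f_k(s)a_s$ is traceless. Hence, by (7), (15), (16), and the Cauchy–Schwarz inequality,
$$\mathsf I-\eta\le2\sum_{s,k}q(s)\,\mathrm{Tr}\big[\Omega_{s,k}(\Theta_{s,k}-f_k(s)a_s)\big]-\mathsf E\le2\sqrt{d+1}\,\beta-\mathsf E.\tag{19}$$

Apply Lemma 4 with $\lambda f$ and $\lambda V$ in place of $f$ and $V$, and with the same states $\alpha_s(g)$, where
$$\lambda=\sqrt{\frac{2}{\pi d(d+1)}}.$$
By (18) and (19),
$$\mathsf R_{\rm nc}\ge\lambda\mathsf G-\frac{\lambda^2}2\mathsf E\ge\frac{\lambda^2}2\big(2\sqrt{d+1}\,\beta-\mathsf E\big)\ge\frac{\mathsf I-\eta}{\pi d(d+1)}.$$
In the causal case $f$ is constant, so the bound holds for $\mathsf R_{\rm caus}$. Letting $\eta\to0$ proves both inequalities.

If the input is classical, we may dephase $A$ at the outset. Then $\rho^s_{RA}\preceq\rho_s\otimes\mathbb 1$, and $d+1$ can be replaced by $2$ from (16) onward. This gives the factor $2\pi d$. ∎

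## Appendix D. Proof of Lemma 6

We first take $W$ to be Haar distributed and compare it with a Gaussian matrix, following an idea of Marcus and Pisier [17].

Let $Z$ be an $N\times N$ matrix of independent standard complex Gaussians. In the polar decomposition $Z=W|Z|$, the factor $W$ is Haar distributed and independent of $|Z|$. The map $X\mapsto\mathbb E\,|Z|X|Z|$ is unitarily covariant, so it acts on traceless matrices as a scalar $c_N$. Its trace as a linear map is $\mathbb E(\mathrm{Tr}|Z|)^2$, and it sends $\mathbb 1$ to $N\mathbb 1$. Therefore,
$$c_N=\frac{\mathbb E(\mathrm{Tr}|Z|)^2-N}{N^2-1}\ge\Big(\big(\tfrac8{3\pi}\big)^2-o(1)\Big)N .$$
Here we used Jensen's inequality and the quarter-circle law, which gives $N^{-3/2}\,\mathbb E\,\mathrm{Tr}|Z|\to8/(3\pi)$ (see [18]).

Let $X$ be traceless and Hermitian with $\|X\|_2=1$. Then $\mathbb E[ZXZ^\dagger|W]=c_NWXW^\dagger$, and convexity of $\lambda_{\max}$ gives
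$$c_N\,\mathbb E\,\lambda_{\max}(\mathrm{Tr}_E\,WXW^\dagger)\le\mathbb E\,\lambda_{\max}(\mathrm{Tr}_E\,ZXZ^\dagger).\tag{20}$$
If $x_1,\dots,x_N$ are the eigenvalues of $X$, then $w^{-1/2}\,\mathrm{Tr}_E\,ZXZ^\dagger$ is distributed as
$$\sum_{i=1}^N\sum_{e=1}^w\frac{x_i}{\sqrt w}\,(z_{ie}z_{ie}^\dagger-\mathbb 1),$$
where the $z_{ie}$ are independent standard complex Gaussian vectors in $\mathbb C^d$. The squares of the coefficients sum to one, and each coefficient has magnitude at most $w^{-1/2}$.

Fix $d$ and let $w\to\infty$. Along any sequence of choices of $X$, the Lindeberg central limit theorem shows that this sum converges in distribution to a $d\times d$ GUE matrix $X_\infty$ with entries of variance one. The second moments are bounded, so the expectations of $\lambda_{\max}$ converge as well. Since the sequence was arbitrary, the convergence is uniform in $X$.

The standard estimate $\mathbb E\,\lambda_{\max}(X_\infty)\le2\sqrt d$ (see [18]), together with (20), yields
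$$\sup_X\mathbb E\,\lambda_{\max}(\mathrm{Tr}_E\,WXW^\dagger)\le\frac{2(3\pi/8)^2+o(1)}{\sqrt N}.$$
Since $4(3\pi/8)^4<7.71$, the right side is strictly below $\sqrt{8/N}$ for large $w$.

Fix such a $w$. The functions $W\mapsto\lambda_{\max}(\mathrm{Tr}_E\,WXW^\dagger)$ are Lipschitz, uniformly in $X$. Rounding $W$ to a sufficiently fine finite net therefore preserves the strict inequality. Finally, $\mu\ge0$ because $\mathcal F^{(s)}(X)$ is traceless. Hence $\mu^2<8/N$. ∎

## Appendix E. Proof of Theorem 7

Put $c_0=4\varepsilon^2/(JN)$.

### A. Achievability Proof

Use the Shannon strategy formed by the maps $\mathcal F^{(s)}$ in (8) and a maximally entangled state on $RK$. Define the traceless operators
$$X_j=\sum_sq(s)\,\mathcal F^{(s)\dagger}\big(\mathcal F^{(s)}(\Gamma_j)\big).$$
The output is uniform. Given $Y=(j,b)$, the system $R$ is in the state $(\mathbb 1+b\varepsilon X_j^T)/N$. Since $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$,
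$$I(R;Y)\ge\frac{\varepsilon^2}{2JN}\sum_j\|X_j\|_2^2 .$$

The adjoint $\mathcal F^{(s)\dagger}(P)=W_s^\dagger(P\otimes\mathbb 1_E)W_s$ maps traceless operators to traceless operators and multiplies squared norms by $w$. Hence,
$$\sum_j\|\mathcal F^{(s)}(\Gamma_j)\|_2^2=w(d^2-1)\quad\text{for every }s.$$
It follows that $\sum_j\mathrm{Tr}(\Gamma_jX_j)=w(d^2-1)$. By the Cauchy–Schwarz inequality and $J\le d^2w^2$,
$$\sum_j\|X_j\|_2^2\ge\frac{w^2(d^2-1)^2}{J}\ge(d-1/d)^2 .$$
Thus,
$$\mathbb C^{\rm ea}_{\rm caus}\ge\tfrac18(d-1/d)^2\,c_0.\tag{21}$$
By Theorem 5, the unassisted capacities are positive as well.

### B. Converse Proof Without Assistance

The output is classical, so the Gel'fand–Pinsker converse [2] applies with $U_i=(M,Y^{i-1},S_{i+1}^n)$:
$$I(M;Y^n)\le\sum_i[I(U_i;Y_i)-I(U_i;S_i)].$$
This holds even if the inputs are entangled across uses. Given $(U_i,S_i)=(u,s)$, the input $A_i$ is in some state $\alpha^{s,u}$, and $Y_i$ follows (9). Hence, $\mathbb C_{\rm nc}\le\mathsf R_{\rm nc}$.

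Fix $p(u|s)$ and states $\alpha^{s,u}$. Given $U=u$, the output distribution is $(1+b\varepsilon v_j)/(2J)$, where
$$v_j=\sum_sp(s|u)\,\mathrm{Tr}[\alpha^{s,u}\mathcal F^{(s)}(\Gamma_j)].$$
Let $\delta_u=\|p(\cdot|u)-q\|_1$. We have $|v_j|\le\sqrt w$. Maximizing over the same $X$ as in (8), we also have
$$\|v\|_2=\max_X\sum_sp(s|u)\,\mathrm{Tr}[\alpha^{s,u}\mathcal F^{(s)}(X)]\le\mu+\sqrt w\,\delta_u.\tag{22}$$

Next, use $(1+x)\ln(1+x)+(1-x)\ln(1-x)\le x^2/(1-x^2)$. It shows that the divergence of the conditional output distribution from the uniform distribution is at most $\theta\|v\|_2^2/2$, where
$$\theta=\frac{\varepsilon^2}{J(1-\varepsilon^2w)}.$$
The average of these divergences bounds $I(U;Y)$ from above. Pinsker's inequality gives $I(U;S)\ge\mathbb E\,\delta_U^2/2$. Therefore, when $\theta w<1$,
$$I(U;Y)-I(U;S)\le\frac12\max_{\delta\ge0}\big[\theta(\mu+\sqrt w\,\delta)^2-\delta^2\big]=\frac{\theta\mu^2}{2(1-\theta w)}.$$
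As $\varepsilon\to0$, the right side is $(1+o(1))\,\varepsilon^2\mu^2/(2J)$. Since $\mu^2<8/N$, we obtain $\mathbb C_{\rm nc}\le c_0$ for small $\varepsilon$. Together with (21), this proves part 1.

### C. Converse Proof for Bounded Dimension

Consider a Shannon strategy with maps $\widetilde{\mathcal F}^{(s)}$ and state $\sum_i\sqrt{r_i}\,|i\rangle|i\rangle$, where at most $k$ of the $r_i$ are nonzero. Restrict to their support, and define the linear map
$$v_j(X)=\sum_sq(s)\,\mathrm{Tr}\big[\widetilde{\mathcal F}^{(s)}(X)\,\mathcal F^{(s)}(\Gamma_j)\big].$$
As in (22), $v(X)$ is a real vector of norm at most $\mu$ whenever $X$ is a state.

For $i\ne l$, write $|i\rangle\langle l|=(P+\mathrm iP')/2$, where $P$ and $P'$ are each a difference of two states. It follows that $\|v(|i\rangle\langle l|)\|_2^2\le2\mu^2$ for all $i,l$.

Bound $I(R;Y)$ by the divergence from the product of the marginal on $R$ and the uniform distribution, and apply (5). This gives
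$$I(R;Y)\le\frac{\varepsilon^2}J\sum_{i,l}\frac{r_ir_l}{\ell(r_i,r_l)}\,\|v(|i\rangle\langle l|)\|_2^2\le\frac{2\varepsilon^2\mu^2}J\Big(\sum_i\sqrt{r_i}\Big)^2\le4k\,c_0 .$$
Part 2 follows from (21). ∎

## Appendix F. Proof of Theorem 8

### A. Upper Bound

Restricting $S$ to the support of $\phi_S$, assume that $\phi_S\succ0$. By Remark 1, it suffices to bound $I(R;B)$ for input states $\rho_{RSA}$ with $\rho_{RS}=\rho_R\otimes\phi_S$. As in Appendix C, we may assume that $\rho_{RSA}$ and all channel outputs are positive definite. Here, we mix $\rho_{RSA}$ with the product of $\phi_S$ and the maximally mixed state on $RA$.

Let $\mathcal P(X)=\sqrt{\phi_S}\,X\sqrt{\phi_S}$. The states on $SA$ with marginal $\phi_S$ form the compact convex set
$$\mathcal C=\{\mathcal P(C):\ C\succeq0,\ \mathrm{Tr}_AC=\mathbb 1_S\}.$$
By Uhlmann's theorem, Alice can prepare each of them by a channel from $S'$ to $A$. By the Holevo–Schumacher–Westmoreland theorem [20], every finite ensemble in $\mathcal C$ gives a rate $I(U;B)$ that is achievable causally and without assistance.

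We repeat Appendix C with a trivial classical parameter, with $SA$ in place of $A$, and with $a$ and $\alpha(g)$ restricted to $\mathcal C$. Equations (14), (15), and (17) are unchanged. The ensemble constructed in Lemma 4 stays in $\mathcal C$ by convexity. It remains to replace (16) and (18).

*1) Replacement for (16).* Write
$$a=\mathcal P(C_a),\qquad\rho_{RSA}=\sqrt{\rho_R}\,\mathcal P(\widehat C)\sqrt{\rho_R},$$
so that $\mathrm{Tr}_A\widehat C=\mathbb 1_{RS}$. The Heisenberg–Weyl argument after (16) gives $C_a\preceq d\mathbb 1$ and $\widehat C\preceq d\mathbb 1$. Put $Z_k=\mathcal P^{-1}(\Theta_k-f_ka)$. The quadratic-form identity of Appendix C gives $\sum_k\|\mathrm{Tr}_AZ_k\|_2^2=0$ and
$$\sum_k\|Z_k\|_2^2=\mathrm{Tr}[\rho_R(\widehat C-C_a)^2]\le\mathrm{Tr}[\rho_R\widehat C^2]+\mathrm{Tr}\,C_a^2\le2d\,d_S.$$

*2) Replacement for (18).* Let $\Omega_k$ be the orthogonal projection of $\mathcal P(\mathcal N^\dagger(V_k))$ onto the kernel of $\mathrm{Tr}_A$. Then
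$$\mathrm{Tr}\,V_k\mathcal N(\mathcal P(Z))=\mathrm{Tr}\,\Omega_kZ\qquad\text{whenever }\mathrm{Tr}_AZ=0.$$
With $\Omega(g)=\sum_kg_k\Omega_k$, define
$$P(g)=\frac{\Omega(g)}{\sqrt d\,\|\Omega(g)\|_2},\qquad C(g)=P(g)+|P(g)|+\big(\mathbb 1_S-\mathrm{Tr}_A|P(g)|\big)\otimes\frac{\mathbb 1_A}d ,$$
where $P(g)=0$ if $\Omega(g)=0$. Since $\|\mathrm{Tr}_A|P|\|_\infty\le\sqrt d\,\|P\|_2\le1$, we have $C(g)\succeq0$. Also, $\mathrm{Tr}_AC(g)=\mathbb 1_S$.

Take $\alpha(g)=\mathcal P(C(g))$. Only the odd part $P(g)$ of $C(g)$ contributes to (6). Hence,
$$\mathsf G=\frac{\mathbb E\|\Omega(G)\|_2}{\sqrt d}\ge\sqrt{\frac2{\pi d}}\Big(\sum_k\|\Omega_k\|_2^2\Big)^{1/2},$$
as in (18).

The remainder of Appendix C now applies with $2d\,d_S$ in place of $d+1$. This proves part 1.

### B. Channel Construction

The example is motivated by the difference between row and column norms in operator space theory (see [11]). Let $k=d_S-1$, and let $S$ and $B$ have basis $|0\rangle,\dots,|k\rangle$. Take $\phi$ maximally entangled in this basis. With $\Pi=|0\rangle\langle0|$, $0<\delta<1/k$, and $\sigma_0=1-k\delta$, define
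$$\sigma=\sigma_0\Pi+\delta\,\Pi^\perp,\qquad\Delta(X)=\Pi X\Pi^\perp+\Pi^\perp X\Pi .$$
Given the classical input $x\in\{\pm1\}$, the channel maps the environment to the output by
$$\mathcal N_x(X)=\mathrm{Tr}(X)\,\sigma+\varepsilon x\,\Delta(X).\tag{23}$$

For small $\varepsilon$, this is a measure-and-prepare channel. To see this, fix a finite informationally complete POVM $\{E_y\}$ on $S$, and Hermitian operators $P_y$ such that $X=\sum_y\mathrm{Tr}(E_yX)P_y$ for all $X$. Choose $\varepsilon_0>0$ so that all of the operators $\sigma\pm\varepsilon_0\Delta(P_y)$ are states. For $\varepsilon\le\varepsilon_0$, the map (23) is realized as follows.

- With probability $\varepsilon/\varepsilon_0$, measure $S$, record $Y=(x,y)$, and prepare $\sigma+\varepsilon_0x\Delta(P_y)$.
- Otherwise, record an erasure symbol as $Y$ and prepare $\sigma$.

The record $Y$ is internal to the channel. Its entropy tends to zero as $\varepsilon\to0$, uniformly over inputs.

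### C. Achievability Proof

Fix $0<p<1$ and let $p'=(1-p)/k$. Consider the state
$$|\psi\rangle_{RK}=\sqrt p\,|00\rangle+\sqrt{p'}\sum_{i=1}^k|ii\rangle$$
and the real symmetric contraction
$$O=\sum_{i=1}^k\big(|i,0\rangle\langle0,i|+|0,i\rangle\langle i,0|\big).$$
Alice measures $KS'$ with the POVM $\{(\mathbb 1+xO)/2\}_{x=\pm1}$ and transmits the outcome. This defines a virtual channel from $K$ to $B$ that she can implement causally. On input $\psi$, it produces
$$\omega_{RB}=\psi_R\otimes\sigma+\frac{\varepsilon\sqrt{pp'}}{d_S}\,O .$$
Both partial traces of $O$ vanish, so $I(R;B)=D(\omega_{RB}\|\psi_R\otimes\sigma)$. By [3] and (4), for fixed $p$ and $\delta$,
$$\mathbb C^{\rm ea}_{\rm caus}\ge\frac{\varepsilon^2}{d_S^2}\cdot\frac{k\,pp'}{\ell(p'\sigma_0,\,p\delta)}+O(\varepsilon^3).\tag{24}$$

### D. Converse Proof Without Assistance

Consider any non-causal code. After Alice has prepared all of her inputs, apply the $n$ channels one at a time, using the realization above. Let $U_i=(M,Y^{i-1})$. Since $B^{i-1}$ is prepared from $Y^{i-1}$,
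$$I(M;B^n)\le\sum_iI(MB^{i-1};B_i)\le\sum_iI(U_i;B_i).\tag{25}$$

We first show that $U_i$ is nearly independent of $S_i$ on average. Let $\Phi_i=I(U_i;S_i^n)$, evaluated just before the $i$th channel acts. Then $\Phi_1=\Phi_{n+1}=0$. The environments are mutually independent and $Y_i$ is classical, so
$$\Phi_i\ge I(U_i;S_i)+I(U_i;S_{i+1}^n),\qquad\Phi_{i+1}\le I(U_i;S_{i+1}^n)+H(Y_i).$$
Subtracting and summing over $i$ gives
$$\frac1n\sum_iI(U_i;S_i)\le\frac1n\sum_iH(Y_i)=o(1)\tag{26}$$
as $\varepsilon\to0$, uniformly in $n$ and in the code.

Given $U_i=u$, let $\rho_\pm$ be the subnormalized states of $S_i$ associated with the inputs $\pm1$, and put $\rho^{i,u}=\rho_++\rho_-$. The output state is $\sigma+\varepsilon\Delta(\rho_+-\rho_-)$. For every unit vector $|v\rangle$, the Cauchy–Schwarz inequality gives
$$|\langle v|(\rho_+-\rho_-)|0\rangle|^2\le\langle v|\rho^{i,u}|v\rangle\,\langle0|\rho^{i,u}|0\rangle\le\|\rho^{i,u}\|_\infty^2 .$$
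Consequently,
$$Q_\sigma\big(\Delta(\rho_+-\rho_-)\big)=\frac{2\,\|\Pi^\perp(\rho_+-\rho_-)|0\rangle\|^2}{\ell(\sigma_0,\delta)}\le\frac{2\,\|\rho^{i,u}\|_\infty^2}{\ell(\sigma_0,\delta)}.$$

By (26) and Pinsker's inequality, the average of $\|\rho^{i,u}-\mathbb 1/d_S\|_1^2$ over $i$ and $u$ is $o(1)$. Hence, the average of $\|\rho^{i,u}\|_\infty^2$ is $d_S^{-2}+o(1)$. Bound each term of (25) by the average divergence of the conditional output from $\sigma$. Then (4) and Fano's inequality yield
$$\mathbb C_{\rm nc}\le\frac{\varepsilon^2}{d_S^2}\cdot\frac{1+o(1)}{\ell(\sigma_0,\delta)}.\tag{27}$$

For small $\varepsilon>0$, this capacity is positive by part 1 and (24). Combining (24) and (27),
$$\liminf_{\varepsilon\to0}\frac{\mathbb C^{\rm ea}_{\rm caus}}{\mathbb C_{\rm nc}}\ge k\,pp'\,\frac{\ell(\sigma_0,\delta)}{\ell(p'\sigma_0,\,p\delta)}.$$
As $\delta\to0$, we have $\ell(\sigma_0,\delta)\sim1/\ln(1/\delta)$ and $\ell(p'\sigma_0,p\delta)\sim p'/\ln(1/\delta)$. The right side therefore tends to $kp$. Choose $p$ with $kp>\kappa$, then $\delta$ small, and finally $\varepsilon$ small. This proves part 2. ∎
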